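\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=27mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Persuading a Wishful Thinker: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Augias and Barreto's theorem on the optimal persuasion of a privately informed wishful thinker. In their two-state model, a sender who is unsure which outcome the receiver hopes for uses upper censorship when wishfulness is low and lower censorship when it is high. Our proof rests on one differential identity and one comparison with a chord. The result for high wishfulness holds for every positive, continuously differentiable type density. The result for low wishfulness holds when the density is also strictly log-concave, as the original proof assumes. We weaken strictness and show that it cannot simply be dropped.
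\end{abstract}

\section{Introduction}

People who hope for different outcomes may read the same evidence differently, and a sender who knows this will choose her evidence accordingly. \citet{AB} study this choice when the receiver has private preferences and tilts his beliefs toward the states he likes. Their Theorem~1 finds a reversal. If the sender does not know which outcome the receiver hopes for, she makes bad news conclusive when he is nearly Bayesian (\emph{upper censorship}), and good news conclusive when he is very wishful (\emph{lower censorship}).

In this paper we prove their theorem by a shorter route. The original argument aims to show that the sender's indirect utility $V$ is S-shaped or inverse-S-shaped. It inverts the receiver's belief cutoff in closed form, factors a quartic, and compares the limits of several ratios of derivatives. With two states, most of that information is unnecessary. Lower censorship is optimal as soon as $V$ is concave on an initial interval and lies, outside that interval, below a single chord joining a point of the interval to the right endpoint. Upper censorship is the mirror image.

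This makes the reversal easy to verify. Differentiating the receiver's indifference condition twice shows that $V$ is concave on $[0,1/4]$ when wishfulness is high. The chord condition holds because $V$ then flattens toward a constant smaller than $V(1)$. We never need to count the sign changes of $V''$, and we take no limit of a derivative as wishfulness grows.

The argument also closes two gaps in the original proof, and it shows that lower censorship requires only a positive, continuously differentiable density. The low-wishfulness statement needs more than plain log-concavity, as we explain in Section~\ref{sec:discussion}.

\paragraph{Related literature.}
The model and the theorem belong to \citet{AB}, whose proof is the only earlier one we know. For the case in which the sender knows the receiver's motive, our argument is essentially theirs. The identity in our Lemma~\ref{lem:cutoff} is also implicit in their closed-form derivatives. We derive it directly and use it as a uniform bound.

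The belief formation rule comes from \citet{CL}. Its reduction to exponential payoffs is the Gibbs variational formula \citep[Proposition~1.4.2]{DE}, which is also how \citet{AB} obtain it. Certifying a policy by a line lying above $V$ is the concavification method of \citet{AM} and \citet{KG}, and our Lemma~\ref{lem:chord} is an elementary instance of it. We prove what we need of both facts.

\citet{KMZ} show that, with an interval of states, S-shapedness characterizes the optimality of upper censorship for all priors. We can use a weaker condition because our priors are binary. \citet{GM} relate the two kinds of censorship to single-peaked and single-dipped distributions of opinions in a two-state model. \citet{FHT} use a tangent line to establish censorship for a receiver with logit responses.

\section{Model}

\subsection{Setting}

\paragraph{Actions, states and payoffs.}
The state is $\omega\in\{0,1\}$. We identify a belief with the probability it gives to $\omega=1$, and write $\mu_0\in(0,1)$ for the common prior. The receiver (he) takes an action $a\in\{0,1\}$. The sender (she) earns $a$, and the receiver earns
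\[
u(a,\omega)=a(\omega-\theta)+\gamma\theta(1-\omega).
\]
His private type $(\gamma,\theta)\in\{0,1\}\times[0,1]$ has independent components and is independent of the state. The probability of $\gamma=1$ is $p$. The distribution function $F$ of $\theta$ has a density $f$ that is positive and continuously differentiable on $[0,1]$. We write $\varphi=f'/f$, so that $f$ is log-concave exactly when $\varphi$ is nonincreasing.

\paragraph{Receiver's beliefs and behavior.}
At the Bayesian posterior $\mu$, the receiver chooses an action $a$ and a belief $\eta$ to maximize
\[
\mathbb{E}_\eta[u(a,\omega)]-\frac1\rho\,C(\eta,\mu),
\qquad
C(\eta,\mu)=\sum_\omega\eta(\omega)\ln\frac{\eta(\omega)}{\mu(\omega)}.
\]
The parameter $\rho>0$ is his \emph{wishfulness}. Ties go to $a=1$.

\paragraph{Information design problem.}
Let $V(\mu)$ be the probability that the receiver chooses $a=1$ at $\mu$. We suppress its dependence on $\rho$. An \emph{information policy} is a distribution $\pi$ of posteriors with mean $\mu_0$, and the sender chooses one to maximize $\int V\,\mathrm{d}\pi$. The point mass at $\mu_0$ is the \emph{non-informative} policy.

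\emph{Upper censorship} with threshold $\mu^*\in[0,1]$ is the policy supported on $\{0,\mu^*\}$ if $\mu_0<\mu^*$, and the non-informative policy otherwise. \emph{Lower censorship} with threshold $\hat\mu\in[0,1]$ is the policy supported on $\{\hat\mu,1\}$ if $\mu_0>\hat\mu$, and the non-informative policy otherwise.

\subsection{Discussion of the assumption on the density}\label{sec:discussion}

\citet{AB} assume log-concavity when they describe the model, and invoke strict log-concavity in their proof. The difference matters. If $f$ is uniform and $p=1$, there is a prior at which upper censorship is suboptimal for every $\rho>0$ (Appendix~\ref{app:examples}). Their low-wishfulness statement is therefore false under plain log-concavity. We prove it for every log-concave $f$ that is \emph{not constant on $[0,1/2]$}, a class that contains all strictly log-concave densities. No other part of the theorem uses this restriction.

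\section{Optimal persuasion of a wishful receiver}

\subsection{Behavior of the marginal type}

Our first lemma contains everything we need about the receiver.

\begin{lemma}\label{lem:cutoff}
Type $(\gamma,\theta)$ chooses $a=1$ at $\mu$ if and only if $\theta\le\vartheta_\gamma(\mu)$, where $\vartheta_\gamma$ is a smooth bijection of $[0,1]$ with $\vartheta_\gamma'>0$. It satisfies
\begin{equation}\label{eq:identity}
\vartheta_\gamma''=-\rho\,\kappa_\gamma\,(\vartheta_\gamma')^2,
\qquad \kappa_0=1,
\qquad \kappa_1=(1-2\mu)\Bigl(2+\frac1R\Bigr),
\end{equation}
for a smooth function $R\ge1$. Moreover:
\begin{enumerate}
\item[(a)] As $\rho\to0$, we have $\vartheta_\gamma(\mu)\to\mu$, $\vartheta_\gamma'(\mu)\to1$ and $\vartheta_\gamma''(\mu)\to0$ uniformly on $[0,1]$.
\item[(b)] As $\rho\to\infty$, we have $\vartheta_0(\mu)\to1$ and $\vartheta_1(\mu)\to1/2$ for each $\mu\in(0,1)$.
\end{enumerate}
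\end{lemma}
\begin{proof}
See Appendix~\ref{app:cutoff}.
\end{proof}

\subsection{Reducing the sender's problem to a chord}

Put $V_\gamma=F\circ\vartheta_\gamma$. By Lemma~\ref{lem:cutoff}, $V=pV_1+(1-p)V_0$ increases strictly from $V(0)=0$ to $V(1)=1$. The chain rule and \eqref{eq:identity} give
\begin{equation}\label{eq:curvature}
V_\gamma''=f(\vartheta_\gamma)\,(\vartheta_\gamma')^2\,
\bigl[\varphi(\vartheta_\gamma)-\rho\kappa_\gamma\bigr].
\end{equation}
Thus $V_\gamma''$ has the sign of the bracket. The next lemma allows us to leave the sign of $V''$ undetermined on much of $[0,1]$.

\begin{lemma}\label{lem:chord}
The following hold for any continuously differentiable $V$ on $[0,1]$.
\begin{enumerate}
\item[(a)] Let $0<b\le z\le1$. Suppose that $V$ is strictly concave on $[b,1]$,\footnote{This condition is vacuous when $b=1$.} and that on $(0,b)$ it lies strictly below the line through $(0,V(0))$ and $(z,V(z))$. Then, for some $\mu^*\in[b,1]$, upper censorship with threshold $\mu^*$ is uniquely optimal at every prior.
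\item[(b)] Let $0\le z\le b<1$. Suppose that $V$ is strictly concave on $[0,b]$, and that on $(b,1)$ it lies strictly below the line through $(z,V(z))$ and $(1,V(1))$. Then, for some $\hat\mu\in[0,b]$, lower censorship with threshold $\hat\mu$ is uniquely optimal at every prior.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chord}.
\end{proof}

\subsection{Main result}

In the following statement, the wishfulness cutoffs and censorship thresholds do not depend on the prior, and each conclusion holds at every prior.\footnote{Part (ii) is printed in \citet{AB} with $\underline\rho$ in place of $\bar\rho$. Their proof and discussion use $\bar\rho$, as we do.}

\begin{theorem}[Optimal information policy]\label{thm:main}
Let $f$ be positive, continuously differentiable and log-concave on $[0,1]$.

Suppose that $p=0$. Then $\tilde\rho=\max\{\varphi(0),0\}$ is the unique nonnegative cutoff with the following two properties. For $\rho<\tilde\rho$, the unique optimal policy is upper censorship with a positive threshold. For $\rho\ge\tilde\rho$, the non-informative policy is optimal, and uniquely so if $\rho>\tilde\rho$ or $f$ is strictly log-concave.

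Suppose that $p>0$. Then there are cutoffs $0<\underline\rho<\bar\rho$ such that:
\begin{enumerate}
\item[(i)] If $\rho\le\underline\rho$ and $f$ is not constant on $[0,1/2]$, the unique optimal policy is upper censorship. Its threshold is positive exactly when $f'(0)>0$.
\item[(ii)] If $\rho\ge\bar\rho$, the unique optimal policy is lower censorship. Its threshold lies in $(0,1/4]$ and tends to $0$ as $\rho\to\infty$.
\end{enumerate}
Part (ii) remains true without log-concavity.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The intuition for part (ii) comes from Lemma~\ref{lem:cutoff}(b). When $\rho$ is large, any fixed inconclusive signal persuades roughly the types with $\gamma=0$ or $\theta<1/2$, whose mass is $c=1-p+pF(1/2)$. Conclusive good news persuades everyone. If $p>0$, then $c<1$, so the graph of $V$ has a long plateau followed by a final rise. A chord from the start of the plateau to $(1,1)$ passes above the rest of the plateau, however often the curvature changes sign there. If $p=0$, the plateau has height one and there is no final rise to exploit.

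\clearpage
\appendix
\begin{center}
\LARGE\textbf{Mathematical Appendix}
\end{center}

\section{Proof of Lemma~\ref{lem:cutoff}}\label{app:cutoff}

\paragraph{The receiver's choice.}
Let $Z_a=\mathbb{E}_\mu[e^{\rho u(a,\omega)}]$ and $\eta_a(\omega)=\mu(\omega)e^{\rho u(a,\omega)}/Z_a$. The receiver's objective equals $\rho^{-1}[\ln Z_a-C(\eta,\eta_a)]$. Since $C(\eta,\eta_a)\ge0$, with equality at $\eta=\eta_a$, he chooses $a=1$ exactly when $Z_1\ge Z_0$. This condition reads
\begin{align}
e^{\rho\theta}&\le 1+(e^\rho-1)\mu &&\text{if }\gamma=0,\label{eq:choice0}\\
(1-\mu)(e^{\rho\theta}-1)&\le\mu(e^{\rho(1-\theta)}-1) &&\text{if }\gamma=1.\label{eq:choice1}
\end{align}
In each case, the left side minus the right side has a positive derivative in $\theta$, is nonpositive at $\theta=0$, and is nonnegative at $\theta=1$. It therefore has a unique zero $\vartheta_\gamma(\mu)\in[0,1]$, which is smooth by the implicit function theorem. Substitution gives $\vartheta_\gamma(0)=0$ and $\vartheta_\gamma(1)=1$.

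\paragraph{The identity.}
By \eqref{eq:choice0}, $e^{\rho\vartheta_0}$ is affine in $\mu$ with positive slope. Hence $\vartheta_0'>0$ and $\vartheta_0''=-\rho(\vartheta_0')^2$.

For $\gamma=1$, write $x=e^{\rho\vartheta_1}$, $y=e^{\rho(1-\vartheta_1)}$ and $w=\rho\vartheta_1'$, so that $x'=wx$ and $y'=-wy$. Put $R=(1-\mu)x+\mu y$. Since $x,y\ge1$ and $xy=e^\rho$, we have $R\ge1$ and $x+y>2$. Equality in \eqref{eq:choice1} can be written in either of the forms
\[
(1-\mu)x-\mu y=1-2\mu,
\qquad
y-x=(1-2\mu)(x+y-2).
\]
Differentiating the first form gives $wR=x+y-2$, so $w>0$. Differentiating once more, and then using both forms, gives
\[
w'R=-2w(y-x)-w^2\bigl[(1-\mu)x-\mu y\bigr]=-(1-2\mu)(2R+1)\,w^2.
\]
This is \eqref{eq:identity}.

\paragraph{Limits.}
By \eqref{eq:identity}, $|(1/\vartheta_\gamma')'|=\rho|\kappa_\gamma|\le3\rho$. By the mean value theorem, $\vartheta_\gamma'$ equals $1$ somewhere. Thus $|1/\vartheta_\gamma'-1|\le3\rho$ on $[0,1]$, and $\vartheta_\gamma'\to1$ uniformly as $\rho\to0$. The rest of (a) follows by integration and from \eqref{eq:identity}.

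For (b), fix $\mu,\theta\in(0,1)$. For all large $\rho$, inequality \eqref{eq:choice0} holds, while \eqref{eq:choice1} holds if $\theta<1/2$ and fails if $\theta>1/2$.\qed

\section{Proof of Lemma~\ref{lem:chord}}\label{app:chord}

Part (b) is part (a) applied to $\mu\mapsto V(1-\mu)$. To prove (a), normalize $V(0)=0$. If $L\ge V$ is affine, every policy earns at most $L(\mu_0)$, with equality exactly when it is supported on $\{L=V\}$.

Let $\mu^*$ maximize $V(\mu)/\mu$ on $[b,1]$, and put $L(\mu)=\mu V(\mu^*)/\mu^*$. The slope of $L$ is at least $V(z)/z$, so $V<L$ on $(0,b)$. On $[b,1]$, the function $V-L$ is nonpositive and strictly concave, so it vanishes only at $\mu^*$. Thus $L\ge V$ and $\{L=V\}=\{0,\mu^*\}$, which settles the case $\mu_0\le\mu^*$.

If $\mu_0>\mu^*$, let $T$ be the tangent to $V$ at $\mu_0$. Strict concavity gives $T>V$ on $[\mu^*,1]\setminus\{\mu_0\}$. The affine function $T-L$ is positive at $\mu^*$ and negative at $\mu_0$, so $T>L\ge V$ on $[0,\mu^*]$. Hence $T\ge V$ and $\{T=V\}=\{\mu_0\}$, and the non-informative policy is uniquely optimal.\qed

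\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The case $p=0$.}
By \eqref{eq:curvature}, $V''$ has the sign of the nonincreasing function $\varphi(\vartheta_0)-\rho$. If $\rho\ge\varphi(0)$, then $V$ is concave, and strictly so if $\rho>\varphi(0)$ or $\varphi$ is strictly decreasing. Jensen's inequality gives the claims for $\rho\ge\tilde\rho$.

If $\rho<\varphi(0)$, then $V''(0)>0$. Let $b>0$ be the largest point at which $V''\ge0$. On $[0,b]$, the function $V$ is convex and not affine, so it lies strictly below its chord in the interior. On $[b,1]$ it is strictly concave. Lemma~\ref{lem:chord}(a) applies with $z=b$. In particular, the non-informative policy is suboptimal at priors below $b$. It is therefore optimal at every prior exactly when $\rho\ge\tilde\rho$, which makes the cutoff unique.

\paragraph{Low wishfulness.}
By Lemma~\ref{lem:cutoff}(a) and the uniform continuity of $f'$, we have $V''\to f'$ uniformly as $\rho\to0$.

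Suppose first that $f'(0)\le0$. Then $\varphi\le0$, so \eqref{eq:curvature} gives $V''<0$ on $[0,1/2)$ for every $\rho$. Since $f$ is not constant on $[0,1/2]$, we have $\varphi(1/2)<0$. Hence $f'<0$ on $[1/2,1]$, and $V''<0$ there for all small $\rho$. So $V$ is strictly concave, and the unique optimum is non-informative. This is upper censorship with threshold $0$.

Suppose next that $f'(0)>0$, and let $m$ be the largest point at which $f'\ge0$. By log-concavity, $f'\ge0$ on $[0,m]$, so the continuous function $Q(\mu)=\int_0^1tf'(t\mu)\,\mathrm{d}t$ is positive there. If $m=1$, take $b=1$. Otherwise take $b\in(m,1)$ such that $Q>0$ on $[0,b]$. Since $V(\mu)/\mu=\int_0^1V'(t\mu)\,\mathrm{d}t$,
\[
\Bigl(\frac{V(\mu)}{\mu}\Bigr)'=\int_0^1tV''(t\mu)\,\mathrm{d}t\longrightarrow Q(\mu)
\quad\text{uniformly as }\rho\to0.
\]
Thus, for all small $\rho$, the ratio $V(\mu)/\mu$ increases strictly on $(0,b]$. If $b<1$, then $f'<0$ on $[b,1]$, so also $V''<0$ there for all small $\rho$. Lemma~\ref{lem:chord}(a) applies with $z=b$, which proves (i).

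\paragraph{High wishfulness.}
Let $p>0$, and consider the increasing function
\[
H=1-p+pV_1\ \ge\ V,\qquad H(1)=1.
\]
Take $\rho>\max|\varphi|$. We have $\kappa_0,\kappa_1\ge1$ on $[0,1/4]$ and $\kappa_1\le-1$ on $[3/4,1]$. By \eqref{eq:curvature}, $V$ is strictly concave on $[0,1/4]$ and $H$ is convex on $[3/4,1]$. By Lemma~\ref{lem:cutoff}(b), as $\rho\to\infty$, both $V$ and $H$ converge at each point of $(0,1)$ to
\[
c=1-p+pF(1/2)\in(0,1).
\]

Fix $b\in(0,1/4]$ and $0<z<\min\{b,c\}$. Let $L$ be the increasing line through $(z,V(z))$ and $(1,1)$. Then $L(b)\to c+(1-c)(b-z)/(1-z)>c$. For all large $\rho$, we therefore have
\[
H(3/4)<L(b)\qquad\text{and}\qquad V(z)>z.
\]
The first inequality and monotonicity give $H<L$ on $[b,3/4]$. Convexity of $H$ and the equality $H(1)=L(1)$ extend this to $[3/4,1)$. Hence $V<L$ on $[b,1)$. By Lemma~\ref{lem:chord}(b), the unique optimum is lower censorship with a threshold $\hat\mu\le b$.

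The second inequality shows that full disclosure, which earns $z$ at the prior $z$, is suboptimal there. Hence $\hat\mu>0$. Taking $b=1/4$ yields a cutoff $\bar\rho$, which we may enlarge to exceed $\underline\rho$. Since $b$ can be arbitrarily small, $\hat\mu\to0$ as $\rho\to\infty$. This proves (ii), without using log-concavity.\qed

\section{Remarks on the original statement and proof}\label{app:examples}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Plain log-concavity does not give part (i).}
Let $f\equiv1$ and $p=1$, so that $V=\vartheta_1$. By \eqref{eq:identity}, for every $\rho>0$, $V$ is strictly concave on $[0,1/2]$ and strictly convex on $[1/2,1]$. Lemma~\ref{lem:chord}(b) applies with $z=b=1/2$. By \eqref{eq:choice1}, $V(1/2)=1/2$, so $V(1/4)>1/4$ and hence $\hat\mu>0$. At the prior $3/4$, the unique optimal policy has support $\{\hat\mu,1\}$ with $0<\hat\mu\le1/2$. It is not upper censorship.

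\paragraph{The indirect utility need not be S-shaped for small $\rho$.}
The original proof infers from $V''\to f'$ that $V''$ changes sign only once when $\rho$ is small. This can fail under strict log-concavity. Take $p=1$, $f(\theta)\propto e^{-(\theta-1/2)^4}$ and any $\rho<1/6$. By \eqref{eq:curvature}, $V''$ has the sign of
\[
h=-4(\vartheta_1-1/2)^3-\rho\kappa_1.
\]
We have $h(0)\ge1/2-3\rho>0$ and $h(1)\le-1/2+3\rho<0$, while $h(1/2)=0$ and $h'(1/2)>0$. So $V''$ changes sign at least three times. Theorem~\ref{thm:main}(i) nevertheless applies.

\paragraph{Both values of $\gamma$ affect the curvature for large $\rho$.}
The original proof treats $V_0''$ as negligible relative to $V_1''$ as $\rho\to\infty$. In fact they have the same order. Fix $\mu\in(0,1)\setminus\{1/2\}$ and put $D=x+y-2$, in the notation of Appendix~\ref{app:cutoff}. Then $D\ge2e^{\rho/2}-2\to\infty$, and indifference gives $R=1+2\mu(1-\mu)D$. Hence $\rho\vartheta_1'=D/R\to1/(2\mu(1-\mu))$ and $\kappa_1\to2(1-2\mu)$. Also $\rho\vartheta_0'\to1/\mu$ by \eqref{eq:choice0}. Therefore \eqref{eq:curvature} gives
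\[
\frac{V_0''(\mu)}{V_1''(\mu)}\longrightarrow
\frac{f(1)}{f(1/2)}\cdot\frac{2(1-\mu)^2}{1-2\mu}\ne0.
\]
Our proof needs no such comparison, because the chord condition uses only the bound $V_0\le1$ to the right of $b$.

\end{document}
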